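# Annealed Flow Transport Can Be Exponentially Faster than Kernels or Flows Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Flow Transport (AFT) inserts flows, fitted to the particles, between the steps of a Sequential Monte Carlo (SMC) sampler. Its authors expected it to succeed on problems where neither Markov kernels nor flows suffice separately. We prove this unconditionally, with an exponential gap. For every polynomial $M=M(d)$, we construct smooth targets on $\mathbb R^d$, accessed through exact values and derivatives, on which AFT samples and estimates the normalizing constant with polynomially many queries. Its flows are translations trained by gradient descent. On the same targets, every algorithm that retains $M$ bits between queries needs $2^{\Omega(d)}$ queries. SMC samplers built from any such kernels underestimate a normalizing constant on the annealing path by a factor $2^{\Omega(d)}$, even with exponentially many particles, temperatures and resampling steps. Finally, no flow of subexponential size approximates the target, however it is trained.

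## 1. Introduction

Consider a density $\pi=e^{-V}/Z$ on $\mathbb R^d$ whose potential $V$ can be evaluated and differentiated. The goal is to draw samples and to compute $Z$. Annealed Importance Sampling (AIS) (Neal, 2001) and SMC samplers (Del Moral et al., 2006) move weighted particles along a path of densities using Markov kernels. Variational methods instead fit a normalizing flow that carries a reference density to $\pi$ (Rezende and Mohamed, 2015).

Arbel, Matthews and Doucet (2021) combined the two approaches in AFT, which fits one flow to the particles at each temperature. They proved a law of large numbers, a central limit theorem and a scaling limit. They concluded by suggesting that AFT should matter most when good kernels and good flows are both hard to find. Their results leave open whether a learned flow achieves anything that a better kernel could not.

The failure of one particular kernel does not settle this question, since a kernel may make long jumps, restart, or run an optimizer internally. Some restriction is needed, because an unrestricted kernel could run AFT itself. Our restriction is on working memory, and it may be any polynomial.

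Our results are the following.

- We construct a family of smooth targets on which AFT has polynomial cost (Theorem 1). It uses the geometric path, a linear schedule, translations trained from the identity, and one Metropolis–Hastings step per temperature.
- We show that every algorithm within the memory bound needs exponentially many queries on this family (Theorem 2).
- We show that resampling does not overcome this obstruction, even though an exponentially large population has ample memory (Theorem 3).
- We show that flows alone need exponential size (Theorem 4).

The mechanism is simple. When a few particles discover where the mass has moved, resampling can spread the discovery only by copying them, which destroys whatever the other particles know. A flow spreads it and keeps all the particles.

**Related Work.** Many samplers now combine annealing with learned transport; see e.g. Matthews et al. (2022) and Albergo and Vanden-Eijnden (2025). Existing lower bounds typically concern particular chains (Woodard et al., 2009), or hold for all algorithms and hence also for AFT (Ge et al., 2018; Chewi et al., 2023). Dogariu and Bruna (2026) separate a neural transport sampler from Langevin Monte Carlo and from Stein variational gradient descent by polynomial factors. We know of no earlier superpolynomial separation from arbitrary kernels. Guo et al. (2025) show that annealed Langevin dynamics already follows paths of polynomial Wasserstein action in polynomial time. This is why our flows have to jump.

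Our memory model comes from optimization (Marsden et al., 2022; Blanchard, 2024; Yu and Blanchard, 2026), and Blanchard (2024) also argues through nested periods of a computation. The idea of charging memory for each secret that is used before being derived comes from pebbling arguments for random oracles (Dwork et al., 2005; Dziembowski et al., 2011). The benefit of pooling information across a population has precedents in gradient averaging (Biroli et al., 2020) and in the theory of crossover (Jansen and Wegener, 2005).

## 2. Samplers and oracle model

Fix a normalized reference density $\pi_0=e^{-V_0}$ and an integer $K$. We index the geometric path by $\tau\in[0,K]$:
$$V_\tau=(1-\tau/K)V_0+(\tau/K)V,\qquad \gamma_\tau=e^{-V_\tau},\qquad \pi_\tau=\gamma_\tau/Z_\tau .$$
We write $\mu[f]$ for the integral of $f$ under $\mu$.

### 2.1 Annealed Flow Transport

We use Algorithm 1 of Arbel et al. (2021), with translations as flows. It starts from $N$ independent particles $X_0^i\sim\pi_0$, with $W_0^i=1/N$ and $Z_0^N=1$. For $k=1,\dots,K$ it performs four steps.

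1. **Transport.** Starting at $\theta=0$, run gradient descent with step size $h$ on the empirical Kullback–Leibler loss
$$\mathcal L_k^N(\theta)=\sum_i W_{k-1}^i\big[V_k(X_{k-1}^i+\theta)-V_{k-1}(X_{k-1}^i)\big].$$
Translate every particle by the result $\theta_k$.
2. **Importance sampling.** Put $G_k^i=\gamma_k(X_{k-1}^i+\theta_k)/\gamma_{k-1}(X_{k-1}^i)$. Set $Z_k^N=Z_{k-1}^N\sum_iW_{k-1}^iG_k^i$ and $W_k^i\propto W_{k-1}^iG_k^i$.
3. **Resampling.** Resample if $1/\sum_i(W_k^i)^2\le 0.3N$.
4. **Mutation.** Apply a $\pi_k$-invariant kernel. We take one Metropolis–Hastings step with proposal $x-\nabla V_k(x)+\xi$, where $\xi\sim\mathcal N(0,I)$.

### 2.2 Algorithms with bounded memory

An *$M$-bit algorithm* has a read-only input $x_0\in\mathbb R^d$, a read-only random seed of unlimited length independent of $V$, and a state in $\{0,1\}^M$, initially zero. At step $t$ it chooses a query $x_t$ from $t$, the input, the seed and the state. It receives the exact values of $V$ and all its derivatives at $x_t$, and then updates its state. Its output is a function of the input, the seed and the final state. All these maps are arbitrary measurable functions.

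For a suitable polynomial $M$, this covers finite-precision implementations of Langevin, Hamiltonian and slice samplers, simulated tempering, and AIS with exponentially many runs. It also covers adaptive chains, parallel tempering and stochastic training of flows, whenever their parameters and replicas fit in $M$ bits.

### 2.3 Sequential Monte Carlo samplers

An SMC sampler may use any fixed schedule $0=\tau_0\le\dots\le\tau_{K'}=K$. It starts as in Section 2.1. At each time it moves and reweights its particles, and it may then resample. The decision to resample may depend on the whole past. We write $(X_k^i,W_k^i)$ for the particles and weights after this optional resampling. We make two assumptions.

**(A)** From time $0$, or from a resampling time $k$, until the next resampling, each particle is moved by an $M$-bit algorithm with input $X_k^i$ and a fresh seed. The algorithm may depend on $k$. It makes at most $Q$ queries, which include all subsequent positions of the particle in this period.

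**(B)** For every target, every $k$ and every measurable $f\ge0$,
$$\mathbb E\Big[Z_k^N\sum_iW_k^if(X_k^i)\Big]\le 2Z_{\tau_k}\pi_{\tau_k}[f].$$

Assumption (B) weakens the usual unbiasedness property, which holds for general forward and backward kernels (Del Moral et al., 2006). The factor $2$ leaves room for rounding $V$. The kernels need not be local, reversible or invariant, and the total memory of the population is unrestricted.

## 3. A family of targets

Fix $q\ge1$ and let $1\le M\le n^q$. **Throughout, $n$ is sufficiently large in terms of $q$.** The dimension is $d=3n+1$, with coordinates
$$x=(s,v,z),\qquad z=(u,y),\qquad s\in\mathbb R,\quad v,u,y\in\mathbb R^n.$$

Each $\pi_k$ will be close to a mixture of $2^n$ unit Gaussians. The coordinate $v$ labels the component. The coordinate $s$ is a clock that advances with temperature, much like the auxiliary variable of simulated tempering (Marinari and Parisi, 1992).

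In $u$, each component drifts slowly along its own random route, which a kernel can follow. In $y$, all components occasionally make the same long jump. At each jump, only a small fraction of the components have wells wide enough to reveal the destination, and this fraction changes from one jump to the next.

### 3.1 Construction

**Parameters.** Let $P=\lceil M/n\rceil$, and let $B$ be the smallest power of two with $B\ge3P+3$. Set
$$L=PB+2,\quad R=n^6,\quad J=n^5(L+1)R^2,\quad K=(L+1)J,\quad \ell=KR^3 .$$
All of these are polynomially bounded in $n$.

**Labels and secrets.** A *label* is a vector $a\in\{\pm1\}^n$. Its *colour* is the element of $\mathbb Z/B\mathbb Z$ encoded by its first $\log_2B$ signs. It is *wide at level $j$* if its colour is $j\bmod B$, and *narrow at level $j$* otherwise. The *secrets* are independent vectors
$$u_j(a)\sim\mathrm{Unif}[-n^5,n^5]^n,\qquad y_j\sim\mathrm{Unif}[-n^2,n^2]^n,\qquad 1\le j\le L .$$
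We denote their collection by $\omega$ and put $u_0(a)=0$. An independent variable $b$, uniform on $\{0,n\}$, will determine $Z$.

**Stages.** For $0\le k\le J$, put $c_k(a)=0$. Every later stage $k\le K$ has a unique expression $k=(j+\rho)J$, with *level* $j\in\{1,\dots,L\}$ and $\rho\in(0,1]$. Put
$$c_k(a)=\big((1-\rho)u_{j-1}(a)+\rho\,u_j(a),\ y_j\big),$$
so that $|c_k(a)|\le R/2$. Let $r_k(a)=n^3$ if $a$ is wide at level $j$, and $r_k(a)=n$ otherwise.

**Cutoffs.** We use the following smooth functions.

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. We write $\chi_k(s)=\chi(8(s-k\ell)/\ell)$.
- $\psi$ is even, equals $|t|$ for $|t|\ge1$, and takes values in $[0,1]$ on $[-1,1]$.
- $\phi$ satisfies $\phi(t)=t$ on $[0,\frac12]$ and $0\le\phi'\le1$, and is constant on $[2,\infty)$. We write $\phi_r(z)=r^2\phi(|z|^2/(2r^2))$.
- $g$ vanishes for $s\le(J+\frac14)\ell$. It equals $1/k$ for $|s-k\ell|\le\ell/4$ and $J<k\le K$. It is monotone between these intervals and constant after the last, with $g'=O(1/\ell)$ and $g''=O(1/\ell^2)$.

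Thus $\phi_r$ is a truncated quadratic well. It equals $|z|^2/2$ for $|z|\le r$ and is constant for $|z|\ge2r$. Its gradient is $\lambda z$ for some $\lambda=\lambda(z)\in[0,1]$.

**Potentials.** The reference is the product density with potential
$$V_0(x)=\tfrac12s^2+D(v)+\tfrac12|z|^2+C_0,\qquad D(v)=\tfrac12\sum_{i=1}^n(\psi(v_i)-3n)^2,$$
where $C_0$ ensures $Z_0=1$. For $J<k\le K$, define
$$F_k(v,z)=\sum_a\chi\Big(\frac{|v-3na|}{n}\Big)\Big[\phi_{r_k(a)}\big(z-c_k(a)\big)-b\,\mathbf 1_{k=K}\,\chi\Big(\frac{|z-c_k(a)|}{n}\Big)\Big].$$
Finally, put
$$H(x)=g(s)\Big[\sum_{k=J+1}^K\chi_k(s)F_k(v,z)-\phi_R(z)\Big],\qquad V=V_0+K(H-\ell s).$$
The geometric path is then $V_\tau=V_0+\tau(H-\ell s)$.

At any point, at most one stage and one label contribute to $H$. We have $|H|\le3R^2$ and $K|\partial_sH|=O(KR^2/\ell)\le1$. The potential $V$ is infinitely differentiable, and its Hessian is bounded by a polynomial in $n$.

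### 3.2 The annealing path

For an integer $0\le k\le K$, let
$$m_k(a)=(k\ell,\,3na,\,c_k(a)),\qquad e_k=\tfrac12k^2\ell^2+b\,\mathbf 1_{k=K}.$$
The *cores* of stage $k$ are the disjoint balls of radius $n$ around the points $m_k(a)$.

**Lemma 1.** *The following hold for all $\omega$ and $b$.*

*(a) On the core around $m_k(a)$, we have $V_k(x)=\frac12|x-m_k(a)|^2+C_0-e_k$.*

*(b) The cores of stage $k$ have $\pi_k$-probability at least $1-e^{-n^2/5}$. Moreover $Z_k=e^{e_k}(1+O(e^{-n^2/5}))$, and $\pi_k$ is within total variation $2e^{-n^2/5}$ of the uniform mixture of the $\mathcal N(m_k(a),I)$.*

*(c) For fixed $b$ and any real $\tau\in[0,K]$, changing $\omega$ changes $Z_\tau$ by at most a factor $3$.*

The proof is in Appendix A.

## 4. Polynomial cost of AFT

**Theorem 1 (AFT succeeds).** *Let $n^8K^2\le N\le2^n$ and $h\in(0,1]$, and use $\lceil10nB/h\rceil$ gradient steps per temperature. For all $\omega$ and $b$, with probability at least $1-2^{-n}$,*
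$$\max_{0\le k\le K}\big|Z_k^N/Z_k-1\big|\le 1/n .$$
*A final particle selected according to its weight has a law within total variation $1/n$ of $\pi$.*

With $N=n^8K^2$ and any fixed $h$, the number of queries is $O(NKnB)$, which is polynomial in $d$. The flows and kernels treat all coordinates alike, and the flows are trained on the particles that they transport.

The proof is in Appendix B. At a jump, the particles in wide wells supply a gradient that pulls the whole population to its new position. The weights then remain almost equal, so every colour is still present at the next jump.

## 5. Exponential lower bounds

In this section, probabilities and expectations include the draw of $(\omega,b)$. The algorithms may know everything about the construction except these variables. The proofs are in Appendices C and D.

### 5.1 Arbitrary kernels

**Theorem 2 (bounded memory fails).** *Consider an $M$-bit algorithm with input $0$ and at most $2^n$ queries. If it returns a point whose law given the target is $\nu$, then*
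$$\mathbb E\,\mathrm{TV}(\nu,\pi)\ge1-2^{-n}.$$
*If it returns an estimate $\widehat Z$, then*
$$\mathbb P\big(|\log\widehat Z-\log Z|\le n/3\big)\le\tfrac12+2^{-n}.$$

To pass a jump, the algorithm needs a component of the right colour. It can fetch one from the start of the path, but that component needs help at its own jumps. The interrupted journeys pile up, and each one occupies memory.

### 5.2 Resampling

Theorem 2 already covers SMC with a moderate number $m$ of multinomial resampling steps, for arbitrary weights and intermediate targets. To see this, suppose that a particle with its workspace, an index and a sum of weights each fit in $M_0$ bits. Read sorted uniform variables from the seed. Once the total weight of a generation is known, its offspring can be produced in order while it is scanned in order. Hence $m+1$ passes through a pipeline of $m+1$ buffers reproduce the sampler, each pass determining one more total. This uses $O((m+1)M_0)$ bits and at most $m+1$ times the original number of queries.

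The next result allows resampling at every one of exponentially many temperatures.

**Theorem 3 (SMC fails).** *Under (A) and (B), with $NK'\le2^n$ and $Q\le2^n$,*
$$\mathbb P\Big(\min_{0\le k\le K'}Z_k^N/Z_{\tau_k}<2^{-n}\Big)\ge1-2^{-n}.$$

Thus SMC is wrong by an exponential factor at some temperature of its schedule, whereas AFT is accurate at all of its temperatures. Theorem 3 does not identify the temperature at which the error occurs.

### 5.3 Flows

**Theorem 4 (flows fail).** *Let $\mathcal P$ be a fixed set of at most $2^{2^{n/2}}$ probability measures on $\mathbb R^d$. With probability at least $1-2^{-n}$,*
$$\mathrm{TV}(\nu,\pi)\ge1-2^{-n/4}\qquad\text{for every }\nu\in\mathcal P .$$

For example, $\mathcal P$ may consist of the images of $\pi_0$ under all flows that are described by $\lfloor2^{n/2}\rfloor$ bits and do not call $V$ at run time. Training may use unlimited computation and full knowledge of $V$.

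## 6. Conclusion

Learned transport and Markov kernels together can be exponentially more powerful than either alone, and translations already suffice for this. The gain comes from passing information between particles without replacing them.

The result is a worst-case separation. The targets are built for the purpose, the polynomial in Theorem 1 is large, and other forms of communication within a large population, such as crossover, are not excluded. Whether the same gap occurs for a natural statistical model remains open.

## A. Proof of Lemma 1

Write $\Psi(z)=\frac12|z|^2-\phi_R(z)$. This function is nonnegative, vanishes for $|z|\le R$, and is at least $|z|^2/4$ for $|z|\ge3R$.

**(a)** On a core, $D(v)=\frac12|v-3na|^2$. If $k\le J$, then $H=0$ there. If $k>J$, then
$$kH=\tfrac12|z-c_k(a)|^2-b\,\mathbf 1_{k=K}-\tfrac12|z|^2 .$$
Completing the square in $s$ gives the claim.

**(b)** Put $E=V_k+e_k-C_0$. On the slab $|s-k\ell|\le\ell/8$,
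$$E\ge\tfrac12(s-k\ell)^2+D(v)+\Psi(z).$$
Hence the integral of $e^{-E/2}$ over the slab is at most $e^{O(n\log n)}$.

At points of the slab outside the cores, $E\ge n^2/2$. Indeed, if $|v-3na|>n$ for every $a$, then $D(v)\ge n^2/2$. Otherwise, for the label with $|v-3na|\le n$,
$$2E\ge(s-k\ell)^2+|v-3na|^2+\min\{|z-c_k(a)|,n\}^2\ge n^2 .$$
These points therefore contribute at most $e^{-n^2/4+O(n\log n)}$ to $\int e^{-E}$. Since $|H|\le3R^2$, the complement of the slab contributes at most $\exp(3KR^2+O(n)-\ell^2/128)$, which is smaller.

By (a), all cores contribute equally. Their total contribution is at least $1$ and does not depend on $k$. The claims follow from $Z_0=1$ and the Gaussian tail bound
$$\mathbb P(|\xi|>r)\le2^{d/2}e^{-r^2/4},\qquad \xi\sim\mathcal N(0,I_d).\tag{1}$$

**(c)** The region $|s-\tau\ell|>\ell$ has $\pi_\tau$-probability at most $2\exp(6KR^2-\ell^2/2)\le\frac12$.

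In the remaining region, $V_\tau$ depends on $\omega$ only where $|s-k\ell|\le\ell/4$ for some $k>J$. There $\tau g(s)=\tau/k$ and $|\tau/k-1|\le2/J$. On these slabs, replace the term $\tau g\phi_R$ by $\phi_R$. This changes the potential by at most $4R^2/J\le1/10$.

For fixed $(s,v)$ in such a slab, the modified potential has the form $\Psi(z)+f(z-c_k(a))$. Here $f$ does not depend on $\omega$ and is constant outside the ball of radius $2n^3$. Since $\Psi$ vanishes within that distance of $c_k(a)$, the integral over $z$ does not depend on $c_k(a)$. Two values of $Z_\tau$ therefore differ by at most a factor $2e^{1/5}<3$. ∎

## B. Proof of the upper bound

### B.1 Training a flow

**Lemma 2.** *Let $X^i=m_{k-1}(a_i)+\xi^i$ with $|\xi^i|\le n/10$. Let $W^i$ be normalized weights that give every colour total weight at least $1/(4B)$. After $\lceil10nB/h\rceil$ gradient steps on $\mathcal L_k^N$,*
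$$|\theta-\theta^\star|\le e^{-n},\qquad\text{where }\ \theta^\star=\sum_iW^i\big(m_k(a_i)-X^i\big).$$

**Proof.** Write $X^i=(s^i,v^i,z^i)$. Let $p\in\mathbb R^{2n}$ be the vector $c_k(a)-c_{k-1}(a)$ with its $u$-component set to zero. It does not depend on $a$, satisfies $|p|\le2n^{5/2}$, and vanishes when $k=K$. Let $\Gamma$ be the segment from $0$ to $p$, and put
$$p_i=c_k(a_i)-z^i,\qquad p_i'=c_{k-1}(a_i)-z^i .$$
The $u$-component of a centre moves by at most $2R/J$ per stage. Hence $|p_i-p|\le n/9$ and $|p_i'|\le n/9$.

*The gradient.* Consider the translations $\theta$ that satisfy
$$|\theta_v|\le n/10,\qquad -1\le\theta_s\le\theta_s^\star+1,\qquad \mathrm{dist}(\theta_z,\Gamma)\le n/9+1 .\tag{2}$$
For these, every clock $s^i+\theta_s$ lies in $[(k-1)\ell-n,\ k\ell+n]$, the cutoff in $v$ is locally equal to $1$, and $|z^i+\theta_z|<R$. Moreover,
$$|\theta_z-p_i|\le|p|+n/4\le n^3 .\tag{3}$$
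The first inequality in (3) shows that the term containing $b$ has zero $z$-gradient. At $X^i+\theta$ we obtain
$$\begin{aligned}
\nabla_vV_k&=\xi_v^i+\theta_v,\\
\partial_sV_k&=\xi_s^i+\theta_s-\ell+\epsilon_i,&&|\epsilon_i|\le1,\\
\nabla_zV_k&=\lambda_i(\theta_z-p_i)+\lambda_i'(\theta_z-p_i')+\epsilon_i',&&|\epsilon_i'|\le3R/J,
\end{aligned}$$
where $\lambda_i,\lambda_i'\ge0$ and $\lambda_i+\lambda_i'\le1$.

To check the last line, use $\nabla_zV_k=(1-kg)z+kg\sum_l\chi_l\nabla_zF_l$, in which only $l\in\{k-1,k\}$ can contribute.

- If $k\le J$, then $g=0$ and we take $\lambda_i=1$.
- If $k=J+1$, then $0\le kg\le1$ and $c_{k-1}=0$, so we take $\lambda_i'=1-kg$.
- If $k\ge J+2$, then $0\le kg-1\le1/J$, and the terms multiplied by $kg-1$ form $\epsilon_i'$.

When a clock is at distance less than $\ell/8$ from $k\ell$, the quantities $\epsilon_i$, $\epsilon_i'$ and $\lambda_i'$ vanish. In that case $\lambda_i=1$ if $k\le J$ or if $|\theta_z-p_i|\le r_k(a_i)$.

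*Advancing the clock.* We verify (2) by induction along the iterations. After $m$ steps, $\theta_v=(1-(1-h)^m)\theta_v^\star$, and $\theta_s$ is within $1$ of $(1-(1-h)^m)\theta_s^\star$. This gives the first two conditions. It also shows that all clocks are at distance less than $\ell/8$ from $k\ell$ once $m\ge3/h$.

Apart from the errors $\epsilon_i'$, each update of $\theta_z$ is a convex combination of $\theta_z$ and of points within $n/9$ of $\Gamma$. The errors occur in at most $4/h$ steps and contribute at most $12R/J\le1$ in total. This gives the third condition.

*Making the jump.* Suppose $m\ge3/h$. By (3), all particles in wide wells have $\lambda_i=1$, so $\Lambda=\sum_iW^i\lambda_i\ge1/(4B)$. The next iterate $\theta^+$ satisfies
$$|\theta_z^+-p|\le(1-h\Lambda)|\theta_z-p|+h\Lambda\,n/9 .$$
Hence $|\theta_z-p|\le n/9+1$ after $\lceil4nB/h\rceil$ further steps, and at all later steps.

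From then on, $|\theta_z-p_i|\le n$ for every $i$, so all $\lambda_i$ equal $1$. Each step now multiplies $\theta-\theta^\star$ by $1-h$. Another $\lceil2n/h\rceil$ steps give $|\theta-\theta^\star|\le\ell e^{-2n}\le e^{-n}$. ∎

### B.2 Proof of Theorem 1

By Lemma 1(b), outside an event of probability $2Ne^{-n^2/5}$ we can couple $X_0^i=m_0(a_i)+\xi_0^i$. Here the $a_i$ are uniform labels, the $\xi_0^i$ are standard Gaussians, and all are independent. For $k\ge1$, let $\xi_k^i$ be the noise in the proposal at time $k$. Define
$$\Delta_k(a)=m_k(a)-m_{k-1}(a),\qquad \zeta_k^i=\sum_{i'}W_{k-1}^{i'}\Delta_k(a_{i'})-\Delta_k(a_i).$$
Only the $u$-component of $\Delta_k(a)$ depends on $a$, so $|\zeta_k^i|\le4R/J$.

The weights $W_{k-1}$ are determined before $\xi_{k-1}$ is drawn. Therefore $\sum_{l\le k}\xi_{l-1}^i\cdot\zeta_l^i$ is a martingale with conditionally Gaussian increments. Their variances sum to at most $16KR^2/J^2=16n^{-5}$.

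By (1), Chernoff bounds and a union bound, with probability at least $1-2^{-n}$ the coupling succeeds, every colour has at least $N/(2B)$ particles, and for all $i$ and $k$,
$$|\xi_k^i|\le\frac n{10},\qquad
\Big|\sum_{i'}W_k^{i'}\xi_k^{i'}\Big|\le\frac n{10}\Big(\sum_{i'}(W_k^{i'})^2\Big)^{1/2},\qquad
\Big|\sum_{l\le k}\xi_{l-1}^i\cdot\zeta_l^i\Big|\le\frac1{4n}.$$

On this event, we show by induction that no resampling occurs and that
$$X_k^i=m_k(a_i)+\xi_k^i,\qquad \Big|\sum_{l\le k}\log G_l^i-e_k\Big|\le\frac1{3n}.\tag{4}$$
Suppose this holds up to time $k-1$. Then $1/(2N)\le W_{k-1}^i\le2/N$, so Lemma 2 applies. It gives
$$X_{k-1}^i+\theta_k=m_k(a_i)+\xi_{k-1}^i+\zeta_k^i+\eta_k,\qquad |\eta_k|\le\frac n{10}\sqrt{2/N}+e^{-n}\le\frac n{\sqrt N}.$$
This point lies in a core of stage $k$. By Lemma 1(a),
$$\big|\log G_k^i-(e_k-e_{k-1})+\xi_{k-1}^i\cdot\zeta_k^i\big|\le|\zeta_k^i|^2+n^2/\sqrt N .$$
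Summed over all stages, the right side is at most $16n^{-5}+n^{-2}$. This proves the second part of (4). It follows that $\sum_i(W_k^i)^2\le e^{2/(3n)}/N$, so no resampling occurs.

Within a core, $x-\nabla V_k(x)=m_k(a_i)$. The proposal is therefore $m_k(a_i)+\xi_k^i$, which lies in the same core. By Lemma 1(a), its acceptance ratio is exactly $1$. This completes the induction.

Without resampling, $Z_k^N=N^{-1}\sum_i\prod_{l\le k}G_l^i$. The bound on $Z_k^N/Z_k$ follows from (4) and Lemma 1(b).

Finally, $W_K^i\ge e^{-2/(3n)}/N$ on our event. So the selected index can be coupled to an independent uniform index, with failure probability at most $2/(3n)+2^{-n}$. For a uniform index, $m_K(a_i)+\xi_K^i$ has the mixture law of Lemma 1(b). The total error is at most $1/n$. ∎

## C. A barrier for algorithms with bounded memory

### C.1 What a query reveals

A point $x$ *addresses* stage $k>J$ and label $a$ if $|s-k\ell|\le\ell/4$ and $|v-3na|\le2n$. It addresses at most one such pair. Write $k=(j+\rho)J$. We say that $x$ *touches* level $j$ with label $a$ if it also passes the following tests.

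- If $\rho\le1/n$, it must satisfy $\|u-u_{j-1}(a)\|_\infty\le3n^4$.
- If $\rho>1/n$, it must satisfy $\|u-(1-\rho)u_{j-1}(a)-\rho u_j(a)\|_\infty\le2n^3$.
- If $a$ is narrow at level $j$, it must in addition satisfy $\|y-y_j\|_\infty\le2n$.

All other points are *misses*. The *outcome* of a query records whether it touches. A touch also discloses $y_j$ and $u_1(a),\dots,u_j(a)$.

If a point addresses $(k,a)$ and misses, then $|z-c_k(a)|>2r_k(a)$. Consequently, $V$ and all its derivatives at $x$ are determined by $x$, $b$ and the outcome. They depend on $b$ only if $x$ touches level $L$.

Each test passes with probability at most $\delta=(3/n)^n$ over a single secret, whatever the values of the others. That secret is $u_{j-1}(a)$ for the first test when $j\ge2$, it is $u_j(a)$ for the second, and it is $y_j$ for the third.

Define the *gate* of a label by $j(a)=L-1$ if $a$ is narrow at level $L-1$, and $j(a)=L$ otherwise. Every label is narrow at its gate. Let
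$$S=\{x:\ x\text{ touches a level }j\ge j(a)\text{ with some label }a\}.$$
This set contains the cores of stage $K$ and avoids those of stage $0$. By Lemma 1(b),
$$\pi(S^c)\le e^{-n^2/5},\qquad \pi_0(S)\le e^{-n^2/5}.\tag{5}$$

**Proposition 1.** *Fix $b$, an $M$-bit algorithm with $Q\le2^{n+1}$ queries, its seed and its input $x_0$. Condition on the outcome at $x_0$, and suppose that this outcome has $x_0\notin S$. Then the algorithm queries a point of $S$ with conditional probability at most $2^{-8n}$.*

The rest of this appendix proves the proposition. If $x_0$ touches, we denote its label and level by $a_0$ and $j_0$. Otherwise, the exclusions of $a_0$ and $j_0$ below are void.

### C.2 Few secrets can be remembered

Fix a starting time $t_1\ge1$. At step $t\ge t_1$, call a secret *known* if it was disclosed by one of $x_0,x_{t_1},\dots,x_{t-1}$. Call step $t$ a *surprise from $t_1$* if $x_t$ touches and its tests involve a secret that is not known. Queries between times $1$ and $t_1-1$ are ignored in this definition, so using a remembered secret counts as a surprise.

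**Lemma 3.** *With conditional probability at least $1-2^{-8n}$, there is no surprise from time $1$, and there are at most $P$ surprises from each starting time.*

**Proof.** Fix $t_1$ and a state $\sigma\in\{0,1\}^M$. Consider the run that starts at time $t_1$ in state $\sigma$. Condition on the outcomes at $x_0,x_{t_1},\dots,x_{t-1}$, which determine $x_t$.

The tests of the earlier touches involve only known secrets. Hence the unknown secrets have their original product law, conditioned on the event that all the earlier misses are misses.

The known secrets of any label form an initial segment of its sequence. So if a test of the second kind involves an unknown secret, then $u_j(a)$ is unknown. It follows that any query whose tests involve an unknown secret touches with probability at most $\delta$ under the product law. An earlier miss that involves no unknown secret imposes no condition.

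The conditioning event therefore has probability at least $1-(Q+1)\delta\ge\frac12$. Step $t$ is thus a surprise with conditional probability at most $2\delta$. The probability of at least $m$ surprises is at most
$$(2\delta Q)^m\le2^{-10nm}.$$

Apply this with $m=1$ to the actual initial state. Then apply it with $m=P+1$ to all $Q2^M$ pairs $(t_1,\sigma)$. The actual run from any time coincides with one of these runs. Since $M\le nP$, the total failure probability is at most
$$2^{-10n}+2^{\,n+1+M-10n(P+1)}\le2^{-8n}.\qquad∎$$

### C.3 Nested climbs

From now on, we work on the event of Lemma 3. A *climb* of label $a$ to level $j$ is a sequence of touches by $a$ of the levels $1,2,\dots,j$, at strictly increasing times. Two facts hold for every time interval $I=[t_1,t_2]$, with surprises counted from $t_1$.

**(F1)** *If $a\ne a_0$ touches level $j$ in $I$, and none of its touches in $I$ is a surprise, then $I$ contains a climb of $a$ to $j$.*

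Indeed, an unsurprising touch of level $i\ge2$ requires $u_{i-1}(a)$ to be known. So the highest level touched by $a$ increases by at most one at a time.

**(F2)** *The first touch in $I$ of a level $j\ne j_0$ is either a surprise or is made by a label of colour $j\bmod B$.*

Indeed, for any other label the tests involve $y_j$, which is not yet known.

**Lemma 4.** *No label other than $a_0$ climbs to level $L-1$.*

**Proof.** Suppose that $a_1\ne a_0$ climbs to $j_1=L-1=PB+1$. We construct distinct labels $a_1,\dots,a_{P+1}$, all different from $a_0$, together with levels
$$j_i\ge j_1-(i-1)(B-1)$$
and intervals $I_1\supseteq\dots\supseteq I_{P+1}$. Each $I_i$ will be minimal under inclusion among the intervals that contain a climb of $a_i$ to $j_i$.

Choose $I_1$ in this way. Suppose that $I_i$ has been chosen, with $i\le P$. Then $j_i\ge B$, and the $B$ levels $j_i-B+1,\dots,j_i$ are all touched in $I_i$. Count surprises from the start of $I_i$.

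Discard the level $j_0$, and the at most $P$ levels whose first touch in $I_i$ is a surprise. By (F2), the remaining levels are first touched by labels of distinct colours. Among these labels, discard $a_0,a_1,\dots,a_i$, and the at most $P$ labels that make a surprise in $I_i$.

At least $B-3P-2\ge1$ labels remain. Let $a_{i+1}$ be one of them, and let $j_{i+1}$ be the corresponding level. By (F1), $I_i$ contains a climb of $a_{i+1}$ to $j_{i+1}$. Let $I_{i+1}$ be a minimal subinterval containing such a climb.

Since $j_{P+1}\ge P+1\ge2$, the interval $I_{P+1}$ has a second element $t$. For each $i$, the interval $[t,\max I_i]$ is then a nonempty proper subinterval of $I_i$. By minimality of $I_i$, it ends with a touch of level $j_i$ by $a_i$, and it contains no climb of $a_i$ to $j_i$.

By (F1), each $a_i$ therefore makes a surprise from time $t$. The labels are distinct, so there are $P+1$ surprises from $t$. This contradicts Lemma 3. ∎

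### C.4 Proof of Proposition 1

Suppose that some query lies in $S$, and consider the first one. It touches a level $j\ge j(a)$ with some label $a$, and it is not a surprise from time $1$.

Hence $u_{j-1}(a)$ was known, so an earlier point, possibly $x_0$, touched a level at least $j-1$ with label $a$. That point lies outside $S$, which forces $j=j(a)$.

The label $a$ is narrow at this level, so $y_j$ was known as well. Thus an earlier point touched level $j$. Its label $a'$ differs from $a$, because it too lies outside $S$.

At least one of $a$ and $a'$ differs from $a_0$. That label has touched level $j\ge L-1$ without any surprise. By (F1) it has climbed to level $L-1$, which contradicts Lemma 4. ∎

## D. Proofs of the lower bounds

### D.1 Proof of Theorem 2

The input $0$ is a miss for every $\omega$. Treat a returned point as one further query. Proposition 1 gives $\mathbb E\,\nu(S)\le2^{-8n}$, and (5) then gives the first claim.

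For the second claim, fix $\omega$ and the seed. If the run with $b=0$ never queries $S$, it never touches level $L$, and so it coincides with the run with $b=n$. By Proposition 1, this happens with probability at least $1-2^{-8n}$. By Lemma 1(b), the two values of $\log Z$ differ by more than $2n/3$. A common output is accurate for at most one of them. ∎

### D.2 Proof of Theorem 3

Fix $b$. For $x\notin S$, let $f_k(x)$ be the probability, over its seed, that the algorithm in (A) queries $S$ when started from $x$ at time $k$ and never interrupted by resampling. Put $f_k=0$ on $S$.

Both $\gamma_\tau(x)$ and the event $x\notin S$ are determined by the outcome at $x$. Conditioning on this outcome and applying Proposition 1 gives
$$\mathbb E_\omega[\gamma_\tau(x)f_k(x)]\le2^{-8n}\,\mathbb E_\omega[\gamma_\tau(x)]\qquad\text{for every }x .$$
By Lemma 1(c), $Z_\tau\ge\frac13\mathbb E_\omega Z_\tau$ for every $\omega$. Integrating over $x$ yields
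$$\mathbb E_\omega\,\pi_\tau[f_k]\le3\cdot2^{-8n}.\tag{6}$$

Let $\mathcal E$ be the event that $Z_k^N\ge2^{-n}Z_{\tau_k}$ for all $k$. Let $\mathcal E_k$ be the event that this inequality holds at time $k$, and that $k$ is zero or a resampling time. On $\mathcal E_k$ all weights equal $1/N$, so (B) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E_k}\sum_if_k(X_k^i)\ \Big|\ \omega\Big]\le2^{n+1}N\,\pi_{\tau_k}[f_k].$$

Resampling creates no new positions. So if any particle reaches $S$, then either an initial particle lies in $S$, or one of the algorithms in (A) enters $S$ from outside. By (5), (6) and the last display,
$$\mathbb P(\mathcal E\text{ and some particle reaches }S)\le Ne^{-n^2/5}+6NK'2^{-7n}.$$

If no particle reaches $S$, then $Z_{K'}^N=Z_{K'}^N\sum_iW_{K'}^i\mathbf 1_{S^c}(X_{K'}^i)$. By (B), (5) and Markov's inequality,
$$\mathbb P(\mathcal E\text{ and no particle reaches }S)\le2^{n+1}e^{-n^2/5}.$$
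Since $NK'\le2^n$, the two bounds sum to at most $2^{-n}$. ∎

### D.3 Proof of Theorem 4

The final core with label $a$ has $\pi$-probability at most $2^{-n}$. It is contained in
$$A_a=\{x:\ |v-3na|\le n,\ \|u-u_L(a)\|_\infty\le n\}.$$
Fix $\nu\in\mathcal P$ and put $Y_a=\min\{2^n\nu(A_a),1\}$. By Lemma 1(b),
$$1-\mathrm{TV}(\nu,\pi)\le e^{-n^2/5}+2^{-n}\sum_aY_a .$$

The variables $Y_a$ are independent and lie in $[0,1]$. A fixed point can belong to $A_a$ for only one label, and it does so with probability at most $n^{-4n}$. Hence $\sum_a\mathbb EY_a\le2^nn^{-4n}\le1$.

Since $e^y\le1+2y$ on $[0,1]$, we obtain $\mathbb E\exp(\sum_aY_a)\le e^2$. Therefore
$$\mathbb P\Big(\sum_aY_a\ge2^{2n/3}\Big)\le\exp\big(2-2^{2n/3}\big).$$
A union bound over $\mathcal P$ shows that, with probability at least $1-2^{-n}$, every $\nu\in\mathcal P$ satisfies
$$1-\mathrm{TV}(\nu,\pi)\le e^{-n^2/5}+2^{-n/3}\le2^{-n/4}.\qquad∎$$
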